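\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Iterated Combination of Dependent Tests:\\
Consensus and the Role of Log-Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dependence-adjusted combination of $p$-values is again a $p$-value. The
outputs of several combination rules can therefore be recombined by the same
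rules, round after round. We ask whether the rules eventually agree. We assume
that the null law of the $p$-values gives no mass to antichains. This holds
whenever it has a density, and it is the exact condition for all adjusted
$p$-values to be uniform. We prove almost sure convergence to a single, exactly
uniform $p$-value in two cases. The first is any finite list of rules that
average log-concave scores with positive weights, such as the Fisher, Stouffer
and double exponential rules. The second is any two continuous rules that are
strictly increasing in each argument. Log-concavity is sharp. For every score
distribution with a positive $C^2$ density on an interval that is not
log-concave, including those of the Cauchy and harmonic mean rules, we construct
finitely many weighted versions of the rule, and a copula with a bounded positive
density, for which the disagreement never disappears. We also give an explicit
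rate for Gaussian copulas and equally weighted log-concave rules that include
Stouffer's. When consensus holds and the bootstrap is consistent, one set of
bootstrap replicates serves for all rounds.
\end{abstract}

\noindent\textbf{Keywords:} Bootstrap; Cauchy combination; Copula; Dependent
$p$-values; Iterated means; Log-concavity.

\section{Introduction}\label{sec:intro}

Several tests of one hypothesis are often computed from one dataset, and their
$p$-values are then dependent. \cite{yu2024} extended the recipe of
\cite{xie2011} to this situation. One chooses a monotone function $g_c$, finds
the null distribution function $\widetilde G_c$ of $g_c(p_1,\dots,p_k)$ under
the actual dependence, and reports
$\widetilde p_c=\widetilde G_c(g_c(p_1,\dots,p_k))$. In practice
$\widetilde G_c$ is estimated by a parametric bootstrap. The permutation
counterpart is the nonparametric combination method \citep{pesarin2010}.

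The adjustment corrects the size but leaves $g_c$ to the user. No choice is best
against all alternatives \citep{birnbaum1954,heard2018}, and different choices
give different answers. \cite{yu2024} compare five adjusted rules. In their
analysis of the respiratory microbiome, one pair of tests yields $0.024$ under
Fisher's rule and $0.012$ under the Cauchy rule.

These competing answers are themselves dependent $p$-values from one dataset, so
they are legitimate inputs to the framework. Each rule can combine the answers of
all the rules, the results can be adjusted again, and so on. \emph{For which
rules does this process reach agreement, whatever the dependence?}

Combining combined tests is an established device. The omnibus test of
\cite{liu2019} and the Fisher ensemble of \cite{fang2022} add one further round
with a single rule. The closest work is that of \cite{salmaso2006}, who proposed
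iterating the nonparametric combination to reduce the influence of the combining
function; see also \cite{pesarin2010}. The idea of the iteration is theirs. We
know of no theorem that it converges, and of no study of how convergence depends
on the rules. Recent theory for heavy-tailed rules
\citep{chakraborty2025,ota2026,yang2026} concerns the calibration of a single
combination, whereas every round below is calibrated exactly.

Without the adjustment, the process would be Gauss's iteration of means
\citep{borwein1987} or, for linear rules, the opinion pooling of
\cite{degroot1974}. Those iterations converge because a mean lies between its
smallest and largest arguments. An adjusted $p$-value need not: Fisher's rule
turns two independent values of $0.05$ into about $0.017$. Averaging pulls the
answers together and the adjustment can spread them out again. Our results, which
fall into four parts, describe which effect prevails.

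\emph{First}, any finite list of rules that average log-concave scores with
positive weights reaches consensus (Theorem~\ref{thm:lc}). The score
distributions may differ between rules. The only assumption on the dependence is
that antichains have null probability zero, which is already needed for all
adjusted $p$-values to be uniform. For Gaussian copulas and equally weighted
lists containing Stouffer's rule we obtain an explicit rate
(Theorem~\ref{thm:rate}).

\emph{Second}, under the same assumption on the dependence, any two continuous
rules that are strictly increasing in each argument reach consensus
(Theorem~\ref{thm:two}). This covers the Fisher and Cauchy pair above.

\emph{Third}, among score distributions with a positive $C^2$ density on an
interval, log-concavity is necessary for consensus to hold for all list sizes and
weights (Theorem~\ref{thm:fail}). In particular, there is a list of weighted
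Cauchy rules that, with positive probability, disagree forever about rejection at
level $0.05$, although the copula has a bounded positive density.

\emph{Fourth}, the iteration needs no nested resampling. If consensus holds and
the bootstrap is consistent, one set of replicates gives an asymptotically exact
test, however fast the number of rounds grows (Theorem~\ref{thm:boot}).

Section~\ref{sec:method} sets up the iteration and its bootstrap version.
Section~\ref{sec:consensus} states the convergence theorems and the
counterexample. Section~\ref{sec:conclusion} discusses what remains open. All
proofs are in the appendices.

\section{Methodology}\label{sec:method}

\subsection{Revisiting the Dependence-Adjusted Combination}

For vectors $x$ and $y$, write $x\prec y$ if $x_i<y_i$ for every $i$. Two vectors
are \emph{comparable} if $x\prec y$ or $y\prec x$, and an \emph{antichain} is a
set with no comparable pair. A \emph{rule} is a continuous real function $g$ on
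an open unit cube such that $x\prec y$ implies $g(x)<g(y)$. By continuity, a rule
is nondecreasing in each argument.

The minimum is a rule. Most other rules in use are averages of scores. Let $F$ be
a distribution function whose density is positive on an open interval and zero
elsewhere. An \emph{$F$-rule} is a function
\[
g(u)=\sum_i w_iF^{-1}(u_i),\qquad w_i>0,\quad \sum_i w_i=1 .
\]
We call it \emph{log-concave} if the density of $F$ is log-concave.
Table~\ref{tab:rules} lists examples, with signs chosen so that small values are
significant. The last three are studied by \cite{liu2020}, \cite{wilson2019} and
\cite{fang2023}.

\begin{table}[ht]
\centering
\caption{Score functions of common combination rules}\label{tab:rules}
\begin{tabular}{llc}
\hline
Method & Score $F^{-1}(u)$ & Log-concave\\ \hline
Fisher & $\log u$ & yes\\
Pearson & $-\log(1-u)$ & yes\\
Stouffer & $\Phi^{-1}(u)$ & yes\\
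Double exponential & Laplace quantile function & yes\\
Logit & $\log\{u/(1-u)\}$ & yes\\
Edgington & $u$ & yes\\
Cauchy & $\tan\{(u-1/2)\pi\}$ & no\\
Harmonic mean & $-1/u$ & no\\
Pareto & $-u^{-\eta}$, $\eta>0$ & no\\ \hline
\end{tabular}
\end{table}

Let $\mu$ be the null law of $\bp=(p_1,\dots,p_k)$. It has uniform margins, and
all probabilities refer to the null hypothesis. For a statistic $Y$ with null
distribution function $H$, put $\adj[Y]=H(Y)$. The adjusted $p$-value of
\cite{yu2024} is then $\adj[g_c(\bp)]$. It is not always uniform. For example,
Stouffer's statistic is constant when $k=2$ and $p_2=1-p_1$. The following
condition excludes exactly such cases.

\begin{assumption}\label{ass}
Every Borel antichain has $\mu$-measure zero.
\end{assumption}

\begin{prop}\label{prop:ass}
Assumption~\ref{ass} holds if and only if $\adj[g(\bp)]\sim\mathcal U[0,1]$ for
every rule $g$. It holds whenever $\mu$ has a density.
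\end{prop}

\subsection{An Iterated Combination Framework}

Fix \emph{starting rules} $g_1^0,\dots,g_m^0$ on $(0,1)^k$ and \emph{updating
rules} $g_1,\dots,g_m$ on $(0,1)^m$. Define $P^t=(P_1^t,\dots,P_m^t)$ by
\begin{equation}\label{eq:iter}
P_j^0=\adj[g_j^0(\bp)],\qquad P_j^{t+1}=\adj[g_j(P^t)],\qquad t=0,1,\dots .
\end{equation}
Usually $g_j^0$ and $g_j$ are the same method with $k$ and $m$ arguments, but
this is not required. Taking $m=k$ and $g_j^0(u)=u_j$ gives $P^0=\bp$. Each $P^t$
is a function of $\bp$, and $P^t(x)$ denotes its value at $\bp=x$. We say that
the iteration \emph{reaches consensus} if $P_1^t,\dots,P_m^t$ converge almost
surely to a common limit $p_\infty$.

Once all the rules rank one outcome as more significant than another, they do so
in every later round. This suggests the bounds
\[
L_t(x)=\mu\{y:P^t(y)\prec P^t(x)\},\qquad
U_t(x)=1-\mu\{y:P^t(x)\prec P^t(y)\}.
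\]
Their mean distance $q_t=\EE\{U_t(\bp)-L_t(\bp)\}$ is the probability that two
independent copies of $P^t$ are not comparable. Write
$\osc(u)=\max_ju_j-\min_ju_j$.

\begin{prop}\label{prop:bracket}
Under Assumption~\ref{ass}, there is a Borel set $D$ with $\mu(D)=1$ on which
\eqref{eq:iter} is well defined, and the following hold.
\begin{enumerate}
\item[(a)] Every $P_j^t$ is uniform and is nondecreasing on $D$. For $x,y\in D$,
$x\prec y$ implies $P^0(x)\prec P^0(y)$, and $P^t(x)\prec P^t(y)$ implies
$P^{t+1}(x)\prec P^{t+1}(y)$.
\item[(b)] On $D$, the intervals $[L_t,U_t]$ are nested, and $[L_t,U_t]$ contains
$P_j^s$ for all $j$ and $s\ge t$. The sequence $q_t$ is nonincreasing, and
$\EE\osc(P^t)\le q_t\le8\,\EE\osc(P^t)$.
\item[(c)] Consensus is reached if and only if $q_t\to0$. In that case
$p_\infty\sim\mathcal U[0,1]$, and $p_\infty$ is a nondecreasing function of
$\bp$ on a set of probability one.
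\end{enumerate}
\end{prop}

The union bound gives $U_0\le\sum_jP_j^0$. Hence no iterate exceeds the sum of
the starting $p$-values, and strong evidence on which all starting rules agree is
retained.

\subsection{Empirical Implementation of the Iteration}

Let $\bp^0$ be the observed vector of $p$-values and let $\bp^1,\dots,\bp^B$ be
null replicates, all in $(0,1)^k$. Algorithm 1 runs \eqref{eq:iter} on their
empirical law. It is the iteration of \cite{salmaso2006}, with bootstrap
replicates allowed in place of permutations.

\medskip
\noindent\begin{minipage}{\textwidth}
\rule{\textwidth}{0.4pt}\\
\textbf{Algorithm 1. Iterated combination from one set of replicates}
\begin{enumerate}
\item Form the $(B+1)\times m$ array with entries $Y_{bj}=g_j^0(\bp^b)$, and set
$t=0$.
\item Compute $\widehat P^t_{bj}=(B+2)^{-1}\#\{b':Y_{b'j}\le Y_{bj}\}$. The
$p$-values of round $t$ are
$\widehat p_j^{\,t}=\widehat P^t_{0j}\,(B+2)/(B+1)$.
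\item Replace $Y_{bj}$ by $g_j(\widehat P^t_{b1},\dots,\widehat P^t_{bm})$,
increase $t$ by one, and return to Step 2.
\end{enumerate}
\rule{\textwidth}{0.4pt}
\end{minipage}
\medskip

If the $B+1$ vectors are exchangeable, the usual rank argument gives
$\PP(\widehat p_j^{\,t}\le\alpha)\le\alpha$ for all $j$ and $t$. The empirical
versions of $L_t$ and $U_t$ contain all later outputs. Once their interval
excludes $\alpha$, the decision is therefore final. The same bounds prevent Monte
Carlo error from accumulating over the rounds.

\begin{theorem}\label{thm:boot}
Suppose that $\mu$ satisfies Assumption~\ref{ass} and that \eqref{eq:iter}
reaches consensus. As $n\to\infty$, suppose that $B\to\infty$, that $\bp^0$
converges in law to $\mu$, and that the empirical law of $\bp^0,\dots,\bp^B$
converges weakly to $\mu$ in probability. Then, for any random numbers of rounds
$T_n\to\infty$ in probability,
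\[
(\bp^0,\widehat p_1^{\,T_n},\dots,\widehat p_m^{\,T_n})
\overset{\mathcal L}{\to}(\bp,p_\infty,\dots,p_\infty).
\]
\end{theorem}

The condition on the empirical law holds if the replicates are conditionally
independent with a common conditional law that converges weakly to $\mu$ in
probability.

\section{Consensus of Various Combination Methods}\label{sec:consensus}

\subsection{Combination of Log-Concave Scores}

\begin{theorem}\label{thm:lc}
Suppose that Assumption~\ref{ass} holds and that each updating rule $g_j$ is a
log-concave $F_j$-rule. Then, for arbitrary starting rules, the iteration reaches
consensus.
\end{theorem}

The convergence also holds almost surely under any alternative that is absolutely
continuous with respect to $\mu$.

The proof follows the gaps $P_j^t(y)-P_j^t(x)$ between two nearby outcomes
$x\prec y$. By the Pr\'ekopa--Leindler inequality, averaging log-concave scores
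does not reduce a weighted geometric mean of these gaps. The adjustment increases
their expected logarithm, in the limit of small gaps, unless there is nothing to
adjust. The gaps are bounded, so the adjustments must become negligible along a
subsequence, and this forces agreement. A related one-step statement is due to
\cite{cover1994}: the entropy of a sum of two identically distributed variables
is maximized by making them equal exactly when their density is log-concave. Our
use of the Pr\'ekopa--Leindler inequality is also close to the displacement
convexity of \cite{mccann1997}.

For one-sided $Z$-tests the argument is quantitative.

\begin{theorem}\label{thm:rate}
Suppose that $(\Phi^{-1}(p_1),\dots,\Phi^{-1}(p_k))\sim N(0,\Sigma)$ for a
nonsingular correlation matrix $\Sigma$. Let $g_j^0$ and $g_j$ be equally
weighted log-concave $F_j$-rules, with $F_1=\Phi$. Then, for all $t\ge0$,
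\[
\EE\max_j|P_j^t-p_\infty|\le q_t\le
5m\left\{\frac{\log(\bone'\Sigma^{-1}\bone)}{t+1}\right\}^{1/2}.
\]
\end{theorem}

For independent tests $\bone'\Sigma^{-1}\bone=k$. The number of rounds needed for
a given accuracy then grows at most logarithmically with the number of tests.

\subsection{Combination by Two Rules}

With two rules, the order structure of the plane replaces log-concavity.

\begin{theorem}\label{thm:two}
Suppose that Assumption~\ref{ass} holds, that $m=2$, and that the rules $g_1$ and
$g_2$ are strictly increasing in each argument. Then, for arbitrary starting
rules, the iteration reaches consensus.
\end{theorem}

This applies to every pair from Table~\ref{tab:rules}.

Assumption~\ref{ass} cannot be removed from Theorem~\ref{thm:lc} or
Theorem~\ref{thm:two}. Let $P^0=(p_1,1-p_1)$, and update with the equally
weighted Fisher and Pearson rules. At $(u,1-u)$ these equal
$\pm\frac12\log\{u(1-u)\}$. Hence
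\[
P_1^{t+1}=2\min(P_1^t,1-P_1^t),\qquad P_2^{t+1}=1-P_1^{t+1}.
\]
Every iterate is exactly uniform, but the first coordinate follows the tent map
and the two rules stay opposed.

\subsection{Persistent Disagreement for the Cauchy Combination Method}

The preceding example uses a singular copula. Without log-concavity, consensus
can fail for a regular copula, even when all rules use the same score.

\begin{theorem}\label{thm:fail}
Let the density $f$ of $F$ be positive and $C^2$ on an open interval and zero
elsewhere. Let $\alpha\in(0,1)$ satisfy $(\log f)''(F^{-1}(\alpha))>0$. Then
there are an integer $m$, $F$-rules $g_1,\dots,g_m$, a constant $c>0$, and a law
$\mu$ on $(0,1)^m$ with uniform margins and a density bounded away from zero and
infinity, such that the iteration started at $P^0=\bp$ satisfies
\[
\PP\bigl(P_1^t\le\alpha-c\ \text{ and }\ P_2^t\ge\alpha+c
\ \text{ for all }t\bigr)>0 .
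\]
\end{theorem}

For the Cauchy density, $(\log f)''(x)=2(x^2-1)/(1+x^2)^2$, so every level
$\alpha<1/4$ qualifies. For the harmonic mean and Pareto rules every level
qualifies. The failure is stable: the proof uses only strict inequalities in the
weights and lower bounds on the probabilities of finitely many boxes.

Theorems~\ref{thm:lc} and~\ref{thm:fail} together give a characterization.
\emph{Let $F$ have a density that is positive and $C^2$ on an open interval and
zero elsewhere. Then every finite list of $F$-rules reaches consensus, for all
starting rules and all null laws satisfying Assumption~\ref{ass}, if and only if
that density is log-concave.}

\section{Conclusion and Discussions}\label{sec:conclusion}

The dependence-adjusted framework can be used to settle disagreements among its
own rules. Under Assumption~\ref{ass}, it succeeds for any finite list of
log-concave rules and for any two strictly increasing rules, and the result is an
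exact, monotone $p$-value. For general weighted lists, the guarantee fails for
the heavy-tailed scores that are most often recommended under dependence.

The results have limits. The consensus depends on the chosen list, and we make no
claim that it is optimal in power. The lists in Theorem~\ref{thm:fail} are very
long and have unequal weights. They rule out a general theorem, but they do not
show that a short list used in practice fails. In particular, we have not settled
the equally weighted list of five rules compared by \cite{yu2024}. All five are
allowed as starting rules. As updating rules, the Fisher, Stouffer and double
exponential rules are covered jointly, the Cauchy rule is covered only in a pair,
and the minimum is not covered. We also do not know whether the rate in
Theorem~\ref{thm:rate} is sharp.

\appendix

\section{Proofs for Section~\ref{sec:method}}

\begin{proof}[Proof of Proposition~\ref{prop:ass}]
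The variable $\adj[Y]$ is uniform exactly when $Y$ has no atoms. Level sets of a
rule are antichains, which proves one direction. Conversely, let $A$ be an
antichain with $\mu(A)>0$, and put $g(x)=\sup_{a\in A}\min_i(x_i-a_i)$. This
function is Lipschitz and satisfies $g(y)-g(x)\ge\min_i(y_i-x_i)$, so it is a
rule. It vanishes on $A$, so $g(\bp)$ has an atom. Finally, an antichain meets
each line parallel to $\bone$ at most once, so it has Lebesgue measure zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bracket}]
Let $Y$ have a continuous distribution function $H$. The function $H$ takes only
countably many values more than once. Discard the null event on which $H(Y)$ is
one of these values, or is $0$ or $1$. On the rest, $H(Y)$ lies in $(0,1)$ and is
a strictly increasing function of $Y$.

Apply this to each $g_j^0(\bp)$. On a set of full measure, $P^0$ then preserves
both $\le$ and $\prec$. If $P^t$ has this property, the level sets of $g_j(P^t)$
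within that set are antichains. So $g_j(P^t)$ has no atoms, and the step can be
repeated. Intersecting the sets over $t$ gives $D$ and proves (a).

By (a), $L_t$ increases and $U_t$ decreases. Uniformity gives
$P_j^t(x)=\mu\{y:P_j^t(y)<P_j^t(x)\}$, so $L_t\le P_j^t\le U_t$. This proves (b)
except for the last inequality. Let $P$ and $P'$ be independent copies of $P^t$.
If they are not comparable, then $|P_1-P_1'|\le\osc(P)+\osc(P')$. Thus
$|P_1-P_1'|\le2\osc(P)$ or $|P_1-P_1'|\le2\osc(P')$. By independence and
uniformity, each event has probability at most $4\,\EE\osc(P^t)$.

If $q_t\to0$, then $U_t-L_t\downarrow0$ almost surely, which gives consensus.
Conversely, consensus gives $\EE\osc(P^t)\to0$ and hence $q_t\to0$. Uniformity
and monotonicity pass to the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boot}]
Let $\mu_n$ be the empirical law. The output is a function of
$(\bp^0,\mu_n,T_n)$, which converges in law to $(\bp,\mu,\infty)$. By Skorokhod's
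representation it suffices to treat deterministic sequences $\mu_n\to\mu$,
$T_n\to\infty$ and $x_n\to x$. Here $x_n$ is an atom of $\mu_n$, and $x\in D$
satisfies $U_t(x)-L_t(x)\to0$.

Regard round $t$ of the algorithm as a map $\widehat P_n^t$ on the atoms of
$\mu_n$. We claim that, for fixed $t$, $\widehat P_n^t(y_n)\to P^t(y)$ whenever
atoms $y_n$ converge to $y\in D$ along a subsequence. Suppose this holds for $t$.
By the extended continuous mapping theorem, the law of $g_j(\widehat P_n^t)$
under $\mu_n$ converges to the law of $g_j(P^t)$. The latter has no atoms, so the
distribution functions converge uniformly. This gives the claim for $t+1$. The
same argument with $g_j^0$ gives it for $t=0$.

It follows that the law of $\widehat P_n^t$ under $\mu_n$ converges to that of
$P^t$, whose margins are continuous. The empirical versions of $L_t$ and $U_t$ at
$x_n$ therefore converge to $L_t(x)$ and $U_t(x)$. Ranking preserves strict
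inequalities, so these empirical bounds contain $\widehat p_j^{\,s}$ for all
$s\ge t$. Every limit point of $\widehat p_j^{\,T_n}$ thus lies in
$\bigcap_t[L_t(x),U_t(x)]=\{p_\infty(x)\}$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:lc} and~\ref{thm:rate}}

Write $g_j(u)=\sum_iw_{ji}F_j^{-1}(u_i)$ and $M_j(u)=F_j(g_j(u))$. A probability
measure $Q$ with a log-concave density satisfies
$Q(\sum_iw_iI_i)\ge\prod_iQ(I_i)^{w_i}$ for intervals $I_i$ and positive weights
summing to one \citep{prekopa1973}. With
$I_i=[F_j^{-1}(u_i),F_j^{-1}(u_i')]$ this reads
\begin{equation}\label{eq:PL}
M_j(u')-M_j(u)\ge\prod_i(u_i'-u_i)^{w_{ji}}\qquad\text{for }u\prec u'.
\end{equation}
Let $\phi_{t,j}$ be the right-continuous quantile function of $M_j(P^t)$. Since
$M_j$ is a strictly increasing function of $g_j$,
\begin{equation}\label{eq:phi}
M_j(P^t)=\phi_{t,j}(P_j^{t+1})\qquad\text{almost surely}.
\end{equation}
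The next lemma supplies pairs of outcomes whose gaps are small, but not too
small, in every round.

\begin{lemma}\label{lem:pair}
Under Assumption~\ref{ass}, for each $\eta\in(0,1/2)$ there are a constant
$C_\eta$ and a random pair $X\prec X'$, both with laws at most
$(1-\eta)^{-1}\mu$, such that the gaps $\Delta_j^t=P_j^t(X')-P_j^t(X)$ are almost
surely positive and satisfy
\[
\EE\Delta_j^t\le2\eta,\qquad \PP(\Delta_j^t\le\delta)\le C_\eta\delta
\qquad\text{for all }t,\ j\text{ and }\delta>0 .
\]
\end{lemma}

\begin{proof}
Divide $[0,1)^k$ into $n^k$ equal half-open cubes. Write $Q\ll Q'$ if each grid
index of $Q$ is smaller than the corresponding index of $Q'$. Consider weights
$\gamma(Q,Q')\ge0$ on the pairs $Q\ll Q'$, with row and column sums at most the
$\mu$-masses of the cubes. By the max-flow min-cut theorem, the largest total
weight equals the least value of
$\mu(\bigcup\mathcal A)+\mu(\bigcup\mathcal B)$ over families of cubes such that
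$Q\ll Q'$ implies $Q\in\mathcal A$ or $Q'\in\mathcal B$.

Suppose this value is below $1-\eta$ for every $n$. The cubes outside
$\mathcal A\cup\mathcal B$ include no pair $Q\ll Q'$, and the closure $K_n$ of
their union has $\mu(K_n)\ge\eta$. A subsequence of $K_n$ converges in the
Hausdorff metric to a compact set $K$, and $\mu(K)\ge\eta$. If $x\prec y$ in $K$,
then cubes near $x$ and $y$ would satisfy $Q\ll Q'$ for large $n$. So $K$ is an
antichain, a contradiction.

Hence some $\gamma$ has total weight at least $1-\eta$. Draw $(Q,Q')$ with
probability proportional to $\gamma$, and then draw $X$ and $X'$ independently
from $\mu$ conditioned on $Q$ and $Q'$. Then $X\prec X'$, so the gaps are
positive by Proposition~\ref{prop:bracket}(a). Both marginal laws are at most
$(1-\eta)^{-1}\mu$, and hence within total variation distance $\eta$ of $\mu$.
This gives the bound on the mean. The joint law is at most a constant times
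$\mu\otimes\mu$, and $P_j^t$ is uniform under $\mu$. This gives the other bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lc}]
\emph{Step 1: a telescoping inequality.} Let $\omega$ be a probability vector
with $\sum_j\omega_jw_{ji}=\omega_i$ for all $i$. Take the pair from
Lemma~\ref{lem:pair}, and put
\[
V_{t,j}=P_j^{t+1}(X),\qquad
R_{t,j}=\frac{\phi_{t,j}(V_{t,j}+\Delta_j^{t+1})-\phi_{t,j}(V_{t,j})}
{\Delta_j^{t+1}} .
\]
By \eqref{eq:PL} and \eqref{eq:phi},
$\log R_{t,j}\ge\sum_iw_{ji}\log\Delta_i^t-\log\Delta_j^{t+1}$. Multiply by
$\omega_j$, sum, and use $\Delta_j^T\le1$:
\[
\sum_{t<T}\sum_j\omega_j\log R_{t,j}\ge\sum_i\omega_i\log\Delta_i^0 .
\]
The right side is integrable by Lemma~\ref{lem:pair}. Since
$\sqrt r\ge1+\frac12\log r$,
\begin{equation}\label{eq:liminf}
\liminf_{T\to\infty}\frac1T\sum_{t<T}\sum_j\omega_j\EE\sqrt{R_{t,j}}\ge1 .
\end{equation}

\emph{Step 2: from difference quotients to derivatives.} Let $\mathcal M$ be the
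set of nondecreasing right-continuous functions $\phi:(0,1)\to[0,1]$, extended by
$\phi=1$ on $[1,\infty)$. It is compact in $L^1(0,1)$, and convergence in
$\mathcal M$ implies convergence at continuity points of the limit. For
$0<\delta<\eps$ define
\[
\Gamma_{\delta,\eps}(\phi)=\int_0^1\sup_{\delta\le r\le\eps}
\left\{\frac{\phi(v+r)-\phi(v)}r\right\}^{1/2}dv ,
\]
and let $\Gamma_{0,\eps}$ be the increasing limit as $\delta\downarrow0$. If
$\phi_n\to\phi$ and $r_n\to r$, right continuity gives
$\limsup\phi_n(v+r_n)\le\phi(v+r)$. Also $\phi_n(v)\to\phi(v)$ for almost every
$v$, and the integrand is at most $\delta^{-1/2}$. By Fatou's lemma,
$\Gamma_{\delta,\eps}$ is upper semicontinuous for $\delta>0$.

Put $\phi^*(v)=\sup_{r>0}\{\phi(v+r)-\phi(v)\}/r$. By the Hardy--Littlewood
maximal inequality for measures, $\{\phi^*>s\}$ has Lebesgue measure at most an
absolute constant times $1/s$. Hence $\int_0^1(\phi^*)^{3/4}$ is bounded on
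$\mathcal M$. Now $V_{t,j}$ has a density at most $(1-\eta)^{-1}\le2$, and
$R_{t,j}\le\phi_{t,j}^*(V_{t,j})$. The event
$\Delta_j^{t+1}\notin[\delta,\eps]$ has probability at most
$C_\eta\delta+2\eta/\eps$. H\"older's inequality on this event gives
\begin{equation}\label{eq:holder}
\EE\sqrt{R_{t,j}}\le\frac{\Gamma_{\delta,\eps}(\phi_{t,j})}{1-\eta}
+C\,(C_\eta\delta+2\eta/\eps)^{1/3},
\end{equation}
with an absolute constant $C$.

Let $\Pi_T$ be the probability measure on $\mathcal M$ that puts mass
$\omega_j/T$ at $\phi_{t,j}$ for each $t<T$ and each $j$. Let $\Pi$ be a weak
limit point as $T\to\infty$. It does not depend on $\delta$, $\eta$ or $\eps$. By
\eqref{eq:liminf}, \eqref{eq:holder}, upper semicontinuity and
$\Gamma_{\delta,\eps}\le\Gamma_{0,\eps}$,
\[
1\le\frac1{1-\eta}\int\Gamma_{0,\eps}\,d\Pi
+C\,(C_\eta\delta+2\eta/\eps)^{1/3}.
\]
Let $\delta\to0$, then $\eta\to0$, then $\eps\to0$. Monotone functions are
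differentiable almost everywhere, and $\sqrt{\phi^*}$ dominates the integrands.
We obtain
\[
\int_{\mathcal M}\int_0^1\sqrt{\phi'(v)}\,dv\,d\Pi(\phi)\ge1 .
\]
On $\mathcal M$ we have $\int_0^1\sqrt{\phi'}\le(\int_0^1\phi')^{1/2}\le1$.
Equality forces $\phi'=1$ almost everywhere, and so $\phi(v)=v$. Thus $\Pi$ is
the point mass at the identity.

\emph{Step 3: agreement.} By Step 2 there are an index $j$ and a sequence $t_n$
such that $M_j(P^{t_n})$ converges in law to $\mathcal U[0,1]$. Along a
subsequence, $P^{t_n}$ converges in law to a vector $W$ with uniform margins, and
$M_j(W)$ is uniform. So the variables $\xi_i=F_j^{-1}(W_i)$ and their average
$\bar\xi=\sum_iw_{ji}\xi_i$ all have the distribution $F_j$. Log-concave laws
have finite variance, and hence
\[
\sum_iw_{ji}\EE(\xi_i-\bar\xi)^2=\sum_iw_{ji}\EE\xi_i^2-\EE\bar\xi^{\,2}=0 .
\]
The weights are positive, so $W_1=\dots=W_m$ and $\EE\osc(P^{t_n})\to0$. By
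Proposition~\ref{prop:bracket}, the nonincreasing sequence $q_t$ tends to zero,
and consensus follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Here $\mu$ has a positive density. By induction, each statistic in
\eqref{eq:iter} is a rule on $(0,1)^k$, and its distribution function is
continuous and strictly increasing on its range. So we may take $D=(0,1)^k$, and
\eqref{eq:phi} holds everywhere.

Put $z_i=\Phi^{-1}(p_i)$, $\sigma=(\bone'\Sigma^{-1}\bone)^{-1/2}$ and
$N=\sigma\bone'\Sigma^{-1}z$. Then $N$ is standard normal and independent of
$b=z-\sigma N\bone$. For fixed $b$, each $p_i$ and each $P_j^t$ is an increasing
function of the uniform variable $\Phi(N)$. Let a dot denote the derivative in
this variable, which exists almost surely. These functions take values in
$(0,1)$, so $\EE\dot P_j^t\le1$. By Jensen's inequality,
\[
e_t:=\frac1m\sum_j\EE\log\dot P_j^t\le0,
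\qquad\text{and likewise}\qquad
\EE\log\phi_{t,j}'(P_j^{t+1})\le0 .
\]
The function $\phi_{t,j}$ is almost surely differentiable at the uniform point
$P_j^{t+1}$. So \eqref{eq:PL}, \eqref{eq:phi} and the chain rule give
\begin{equation}\label{eq:chain}
\phi_{t,j}'(P_j^{t+1})\,\dot P_j^{t+1}\ge\prod_i(\dot P_i^t)^{1/m}.
\end{equation}
Let $\varphi$ be the standard normal density. Then
$\dot p_i=\sigma\varphi(z_i)/\varphi(N)$, so $\EE\log\dot p_i=\log\sigma$. The
analogue of \eqref{eq:chain} for the starting rules gives $e_0\ge\log\sigma$.

For $j=1$, \eqref{eq:chain} can be improved. Put $\xi_i=\Phi^{-1}(P_i^t)$, let
$\bar\xi$ be their mean, and let $v_t=m^{-1}\sum_i(\xi_i-\bar\xi)^2$. The left
side of \eqref{eq:chain} is the derivative of $\Phi(\bar\xi)$. By the inequality
of arithmetic and geometric means, it satisfies
\[
\frac{\varphi(\bar\xi)}m\sum_i\frac{\dot P_i^t}{\varphi(\xi_i)}
\ge e^{v_t/2}\prod_i(\dot P_i^t)^{1/m}.
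\]
Taking expected logarithms and averaging over $j$ gives
$e_{t+1}\ge e_t+\EE v_t/(2m)$. Therefore $\sum_t\EE v_t\le m\log\sigma^{-2}$.
Also $\osc(P^t)^2\le\osc(\xi)^2/(2\pi)\le mv_t/\pi$. By
Proposition~\ref{prop:bracket}(b),
\[
(t+1)q_t^2\le\sum_{s\le t}q_s^2\le64\sum_{s\le t}\EE\{\osc(P^s)^2\}
\le\frac{64m^2}\pi\log(\bone'\Sigma^{-1}\bone).
\]
Finally, $64/\pi<25$, and both $P_j^t$ and $p_\infty$ lie in $[L_t,U_t]$.
\end{proof}

\section{Proof of Theorem~\ref{thm:two}}

Let $C_t$ be the law of $P^t$. Choose $t_n\to\infty$ such that $C_{t_n}$
converges weakly to a law $C$, and let $S\subset[0,1]^2$ be the support of $C$.
The margins of $C$ are uniform, so $S$ meets every vertical and every horizontal
line through the square.

\emph{Step 1: the shape of $S$.} We claim the following.
\begin{quote}
$(*)$ If $x,y\in S$, $x_1=y_1\in(0,1)$ and $x_2<y_2$, then $x$ is not a limit of
points of $S$ with a larger first coordinate. The same holds with the two
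coordinates exchanged.
\end{quote}
Choose $x_2<a<b<y_2$. By strict monotonicity and continuity, there is $\eps>0$
with $g_j(x_1+\eps,a)<g_j(x_1-\eps,b)$ for $j=1,2$. Consider the relatively open
set of pairs
\[
O=\{(u,u'):\ x_1-\eps<u_1'<u_1<x_1+\eps,\ \ u_2<a,\ \ u_2'>b\}.
\]
A pair of values of $P^t$ in $O$ is not comparable, but it becomes comparable in
the next round. Hence $(C_t\otimes C_t)(O)\le q_t-q_{t+1}\to0$. So
$(C\otimes C)(O)=0$, and $O$ is disjoint from $S\times S$. Taking $u'=y$ proves
the first statement, and the second is symmetric.

By $(*)$, if a vertical line at $x_1\in(0,1)$ contains two points of $S$, then
$x_1$ is the maximum of the first coordinate on the intersection of $S$ with some
open rectangle with rational corners. So all but countably many vertical lines
through the square contain exactly one point of $S$. The same is true of
horizontal lines.

\emph{Step 2: disagreement produces a decreasing strip.} Suppose that
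$\lim q_t>0$. Ties have probability zero under $C\otimes C$, so two independent
points from $C$ are discordant with probability $\lim q_t$. We can therefore find
$(a,b),(a',b')\in S\cap(0,1)^2$ with $a<a'$ and $b>b'$, such that $(a',b')$ is
the only point of $S$ on its vertical line.

We next prove an intermediate value property. Let $(u,v)\in S$ with
$a\le u\le a'$, and let $b'<v'<v$. Then $(u',v')\in S$ for some $u'\in[u,a']$.
Indeed, let $u'$ be the largest number in $[u,a']$ over which $S$ has a point of
height at least $v'$. It exists by compactness, and $u'<a'$. The points of $S$
over $(u',a']$ have heights below $v'$. They accumulate at a point over $u'$ of
height at most $v'$. By $(*)$ this is the highest point of $S$ over $u'$, so its
height equals $v'$.

For all but countably many $v\in(b',b)$, the set $S$ has a unique point
$(u(v),v)$ at height $v$. The intermediate value property, applied from $(a,b)$,
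gives $u(v)\in[a,a']$. Applied from $(u(v),v)$, it shows that $u(\cdot)$ is
nonincreasing. So the strip $H=[0,1]\times(b',b)$ satisfies
\begin{equation}\label{eq:strip}
(C\otimes C)\{(x,y)\in H\times H:x\prec y\}=0 .
\end{equation}

\emph{Step 3: an antichain for $\mu$.} Let $E_n=\{x\in D:P^{t_n}(x)\in H\}$, so
that $\mu(E_n)=b-b'$. The set in \eqref{eq:strip} has a null boundary, and
$P^{t_n}$ preserves $\prec$. Hence
$(\mu\otimes\mu)\{(x,y)\in E_n\times E_n:x\prec y\}\to0$. Along a subsequence,
the restrictions of $\mu$ to $E_n$ converge weakly to a measure $\lambda\le\mu$
of mass $b-b'$. The relation $\prec$ is open, so
$(\lambda\otimes\lambda)\{x\prec y\}=0$, and the support of $\lambda$ is an
antichain. Its $\mu$-measure is at least $b-b'$, contrary to
Assumption~\ref{ass}. Thus $q_t\to0$. \qed

\section{Proof of Theorem~\ref{thm:fail}}

We divide a range of scores into adjacent cells and mix them, preserving their
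masses, so that the averaged cells are strictly separated. The adjustment will
then return each averaged cell to its original place. Write $\psi=\log f$ and
$x_*=F^{-1}(\alpha)$.

\begin{lemma}\label{lem:kernel}
If $\psi''(x_*)>0$, there are points $y_0<\dots<y_r$ in $\{f>0\}$, with
$y_1<x_*<y_{r-1}$ and all $F(y_a)$ rational, and an $r\times r$ stochastic matrix
$K$ with the following properties. The masses $\nu_a=F(y_a)-F(y_{a-1})$ satisfy
$\sum_a\nu_aK_{ab}=\nu_b$ for all $b$, and
\begin{equation}\label{eq:sep}
\sum_bK_{ab}\,y_b<\sum_bK_{a+1,b}\,y_{b-1},\qquad a=1,\dots,r-1 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to a circulation.} Let cell $a$ be $[y_{a-1},y_a]$, with
midpoint $x_a$ and length $\ell_a$. A circulation is an array $\gamma(a,b)\ge0$
with $\sum_b\gamma(a,b)=\sum_b\gamma(b,a)$ for all $a$. Given one, put
\begin{gather*}
v_a=\frac1{\nu_a}\sum_b\gamma(a,b)(x_b-x_a),\qquad
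s_a=\frac1{\nu_a}\sum_b\gamma(a,b)(\ell_b-\ell_a),\\
Z_a=v_a-\sum_{b<a}s_b-\frac{s_a}2 .
\end{gather*}
For small $\eps>0$, the entries $K_{ab}=\eps\gamma(a,b)/\nu_a$, $b\ne a$,
determine a stochastic matrix that preserves the masses. The two sides of
\eqref{eq:sep} are then $y_a+\eps(v_a+s_a/2)$ and
$y_a+\eps(v_{a+1}-s_{a+1}/2)$. So it suffices to make $Z_a$ strictly increasing
in $a$. For fixed $\gamma$ this is an open condition on the points $y_a$, so
rationality can be arranged at the end.

\emph{Step 2: a profile of cell lengths.} For a density $\rho$ on $[0,1]$, write
$\mathcal H(\rho)=\int\rho\log\rho$. Fix a smooth positive probability density
$\rho$ on $[0,1]$ that equals $e^{-2}$ near $0$ and equals its maximum $e^\beta$
near $1$. Then $0\le\mathcal H(\rho)\le\beta$. Choose a smooth $\chi$ with
compact support in $(0,1)$ such that $\int\chi=0$ and $\int\chi\log\rho\ne0$. By
the inverse function theorem there is a $C^2$ function $\tau$ near $x_*$, with
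$\tau(x_*)=0$, such that $\rho_x=\rho+\tau(x)\chi$ is positive and
\[
\theta(x):=\mathcal H(\rho_x)=\mathcal H(\rho)+\psi(x)-\psi(x_*).
\]
Take a closed interval centered at $x_*$ on which this holds, $\psi''>0$ and
$|\psi-\psi(x_*)|<1/2$. An increasing affine change of $x$ preserves these
properties and the conclusion of the lemma. So we may assume that the interval is
$[0,1]$ and $x_*=1/2$.

Let $A(x)=x^2(1-x)^2$. Since $A''>0$ near both endpoints and $\psi''A>0$ between
them, there is $\kappa\in(0,1/2)$ with
\begin{equation}\label{eq:gain}
\kappa A''+\psi''A>0\qquad\text{on }[0,1].
\end{equation}
We have $-2<\theta-1+\kappa<\beta$. So there are $C^2$ functions $A_-$ and $A_+$,
each equal to $A$ times a positive $C^2$ function, with
\[
A_-+A_+=A,\qquad -2A_-+\beta A_+=(\theta-1+\kappa)A .
\]
For a large integer $d$ and $c=1,\dots,d$, put
\[
\lambda_c(x)=\int_{(c-1)/d}^{c/d}\rho_x(z)\,dz,\qquad
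\theta_c=\log(d\lambda_c).
\]
Then $\sum_c\lambda_c=1$, $\theta_1\equiv-2$ and $\theta_d\equiv\beta$. As
$d\to\infty$, $\theta_{c+1}-\theta_c=O(1/d)$ uniformly, and
$\sum_c\lambda_c\theta_c\to\theta$ in $C^1[0,1]$. Set $A_1=A_-$, $A_d=A_+$ and
$A_c=0$ otherwise. Define the $C^1$ functions
\[
J_c=\lambda_cA'-A_c',\qquad S_c=J_1+\dots+J_c,\qquad S_0=0 .
\]
Then $S_d=0$, each $J_c$ vanishes at $0$ and $1$, and $S_c'$ is bounded uniformly
in $c$ and $d$. Since $\theta'=\psi'$,
\begin{equation}\label{eq:flux}
\sum_c\theta_cJ_c=\Bigl(\sum_c\lambda_c\theta_c\Bigr)A'
-\{(\theta-1+\kappa)A\}'\longrightarrow(1-\kappa)A'-\psi'A
\end{equation}
in $C^1[0,1]$ as $d\to\infty$.

\emph{Step 3: the cells and the circulation.} Divide $[0,1]$ into $n$ equal
intervals. Divide the $i$th interval, from left to right, into cells $(i,c)$ of
lengths $\lambda_c(i/n)/n$, for $c=1,\dots,d$. Thus $r=nd$, and
$y_1<x_*<y_{r-1}$ for $n\ge2$. Let $\gamma$ be the sum of the following flows. A
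negative amount means a positive flow in the opposite direction.
\begin{enumerate}
\item[(i)] The amount $nA_c(i/n)$ in each direction between $(i,c)$ and
$(i+1,c)$.
\item[(ii)] The amount $J_c(i/n)$ from $(i,c)$ to $(i+1,c)$.
\item[(iii)] The amount $S_c((i-1)/n)-S_c(i/n)$ from $(i,c)$ to $(i,c+1)$.
\end{enumerate}
These amounts vanish whenever one of the two cells lies outside the array. The
net outflow from $(i,c)$ is zero under (i), is $J_c(i/n)-J_c((i-1)/n)$ under
(ii), and is the negative of this under (iii). So $\gamma$ is a circulation.

Fix $d$ and let $n\to\infty$. Below, functions are evaluated at $i/n$, and error
terms are uniform over the cells. We have $\nu_{i,c}=(f\lambda_c+o(1))/n$. The
midpoints of $(i,c)$ and $(i+1,c)$ are $1/n+O(n^{-2})$ apart. For $c\in\{1,d\}$
they are exactly $1/n$ apart, and the two cells have equal lengths. The three
flows therefore contribute $(A_c'+o(1))/n$, $(J_c+o(1))/n$ and $O(n^{-2})$ to
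$\nu_{i,c}v_{i,c}$. As $A_c'+J_c=\lambda_cA'$,
\[
v_{i,c}=A'/f+o(1).
\]
Flow (i) contributes nothing to $s_{i,c}$, and flow (ii) contributes
$(J_c\theta_c'+o(1))/(nf)$. Adding flow (iii), we find that $s_{i,c}=O(1/n)$ and
$\sum_cs_{i,c}=(E_d+o(1))/(nf)$, where $E_d$ is the continuous function
\[
E_d=\sum_cJ_c\theta_c'+\sum_{c<d}
\Bigl\{(S_c')^-\bigl(e^{\theta_{c+1}-\theta_c}-1\bigr)
+(S_c')^+\bigl(e^{\theta_c-\theta_{c+1}}-1\bigr)\Bigr\}.
\]
Here $h^\pm=\max(\pm h,0)$. Consequently
\begin{equation}\label{eq:Zconv}
\max_a|Z_a-Z(x_a)|\to0,\qquad\text{where}\quad
Z(x)=\frac{A'(x)}{f(x)}-\int_0^x\frac{E_d}f .
\end{equation}
Expanding the exponentials and summing by parts gives
\[
E_d=\sum_cJ_c\theta_c'-\sum_{c<d}S_c'(\theta_{c+1}-\theta_c)+O(1/d)
=\Bigl(\sum_c\theta_cJ_c\Bigr)'+O(1/d).
\]
By \eqref{eq:flux}, uniformly on $[0,1]$ as $d\to\infty$,
\[
fZ'=A''-\psi'A'-E_d\longrightarrow
A''-\psi'A'-(1-\kappa)A''+(\psi'A)'=\kappa A''+\psi''A .
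\]
By \eqref{eq:gain}, we can fix $d$ and $\zeta>0$ such that $Z'\ge\zeta$ on
$[0,1]$.

\emph{Step 4: removing the discretization error.} Put
$\bar\nu_b=\nu_b/\sum_a\nu_a$. Let $\bar x$ and $\varsigma^2$ be the mean and
variance of the midpoints under $\bar\nu$. The variance has a positive limit as
$n\to\infty$. Let $e_a$ be $Z(x_a)-Z_a$ minus its $\bar\nu$-mean, and put
$\delta=\max_a|e_a|/\varsigma^2$. Then $\delta\to0$ by \eqref{eq:Zconv}. Add to
$\gamma$ the array
\[
\gamma'(a,b)=\nu_a\bar\nu_b\{\delta+e_a(x_b-\bar x)/\varsigma^2\}.
\]
It is nonnegative, and its row and column sums at $a$ both equal $\delta\nu_a$.
So it is a circulation. It changes $v_a$ by $e_a+\delta(\bar x-x_a)$, and it
changes $s_a$ by at most $\delta/n$ in absolute value. For $\gamma+\gamma'$ we
therefore have
\[
Z_{a+1}-Z_a\ge(\zeta-\delta)(x_{a+1}-x_a)-\delta/n .
\]
Since $n(x_{a+1}-x_a)\ge\min_{c,x}\lambda_c(x)>0$, this is positive for all $a$
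once $n$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Take $y_a$ and $K$ from Lemma~\ref{lem:kernel}, and put $\alpha_a=F(y_a)$. These
numbers are rational. So we can divide $(\alpha_0,\alpha_r)$ into $N$ equal open
slots $I_1,\dots,I_N$ such that, up to endpoints, each
$(\alpha_{a-1},\alpha_a)$ is a union of $N_a$ slots. Let $a(s)$ be the index of
the interval that contains $I_s$.

The $N\times N$ matrix with entries $K_{a(s),a(s')}/N_{a(s')}$ is doubly
stochastic, because $N_a$ is proportional to $\nu_a$. By the Birkhoff--von
Neumann theorem, there is a probability vector $w$ on the permutations $\tau$ of
$\{1,\dots,N\}$ with $\sum_{\tau:\,a(\tau s)=b}w(\tau)=K_{a(s),b}$ for all $s$
and $b$. Chaining the inequalities \eqref{eq:sep} shows that, for $\eta=0$,
\begin{equation}\label{eq:trap}
\sum_\tau w(\tau)F^{-1}(\alpha_{a(\tau s)}+\eta)
<\sum_\tau w(\tau)F^{-1}(\alpha_{a(\tau s')-1}-\eta)
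\qquad\text{whenever }a(s)<a(s').
\end{equation}
These are finitely many strict inequalities. They remain true when $w$ is
perturbed to a strictly positive probability vector and $\eta>0$ is small. Fix
such $w$ and $\eta$, with $\alpha_1+\eta<\alpha<\alpha_{r-1}-\eta$.

Let $m=N!$, and index the coordinates by permutations $\sigma$. Define the
$F$-rules
\[
g_\sigma(u)=\sum_\tau w(\tau)F^{-1}(u_{\tau\sigma}).
\]
Consider the cubes $Q_-=(0,\alpha_0)^m$, $Q_+=(\alpha_r,1)^m$ and
$Q_s=\prod_\sigma I_{\sigma s}$, for $s=1,\dots,N$. Let $\mu_0$ spread uniformly
over each cube a mass equal to its side length. Its margins are uniform. Let
$\mu$ be the mixture of $\mu_0$ and Lebesgue measure with weights $1-\eta$ and
$\eta$. Then $\mu$ has uniform margins and a density bounded away from zero and
infinity.

We show by induction on $t$ that
\begin{equation}\label{eq:invariant}
\alpha_{a(\sigma s)-1}-\eta\le P_\sigma^t(x)\le\alpha_{a(\sigma s)}+\eta
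\qquad\text{for all }\sigma,\ s\text{ and }x\in Q_s\cap D .
\end{equation}
This is clear for $t=0$. Suppose it holds for $t$. Fix $\sigma$ and
$x\in Q_s\cap D$, and write $a=a(\sigma s)$. Apply \eqref{eq:trap} to the slots
$\sigma s$ and $\sigma s'$. It shows that, on $Q_{s'}\cap D$, the statistic
$g_\sigma(P^t)$ is smaller than at $x$ if $a(\sigma s')<a$, and larger if
$a(\sigma s')>a$. By Proposition~\ref{prop:bracket}(a), it is also smaller on
$Q_-\cap D$ and larger on $Q_+\cap D$. The cubes on which it is smaller have
total mass at least $(1-\eta)\alpha_{a-1}$. Those on which it is larger have
total mass at least $(1-\eta)(1-\alpha_a)$. Hence
\[
(1-\eta)\alpha_{a-1}\le P_\sigma^{t+1}(x)\le1-(1-\eta)(1-\alpha_a),
\]
which gives \eqref{eq:invariant} for $t+1$.

Finally, label as coordinates $1$ and $2$ two permutations that send $1$ to $1$
and to $N$, respectively. The set $Q_1\cap D$ has positive probability. On it,
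$P_1^t\le\alpha_1+\eta<\alpha<\alpha_{r-1}-\eta\le P_2^t$ for all $t$.
\end{proof}

\end{document}
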